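# Complementarities and Spillovers in a Vintage Capital Model: a Turnpike Theorem with Nonconcave Revenue

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the long run behavior of a firm that accumulates finitely many kinds of vintage capital, each with a finite life, and trades both new and used goods. Revenue is any function of the aggregate services of these goods with a bounded Lipschitz gradient; it need not be concave. Adjustment costs are strongly convex and additive across goods and vintages. We prove that, if productivity net of physical decay does not increase with age, then at every discount rate every optimal path approaches the set of optimal stationary distributions. With one kind of capital the path always converges to one of them. With several kinds it does so, exponentially fast, for almost every linear perturbation of revenue. The condition on productivity is sharp: if a $C^1$ profile violates it, then for each large discount rate there is a smooth two-good technology with a periodic optimal path.

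**Key words:** Vintage Capital, Increasing Returns, Spillovers, Turnpike, Technology Diffusion, Endogenous Cycles.

**Classifications:** (JEL) C61, C62, E22, O33; (AMS) 49K20, 49J22, 91B62.

## 1 Introduction

In this paper we determine where optimal investment leads in a vintage capital model whose revenue is not concave. We work in the framework of [Barucci and Gozzi, 1996]; see also [Barucci and Gozzi, 1998, Barucci and Gozzi, 2001]. There capital is distributed over ages, and the firm can buy goods of any age subject to adjustment costs. Under constant returns to scale the optimal distribution converges to an explicit profile. This profile can be single-peaked, which accounts for the slow diffusion of new technologies. The 1996 report closes by asking for a long run analysis of nonlinear technologies with input complementarities, spillovers and R&D. These are the forces on which other theories of diffusion rest, see [Chari and Hopenhayn, 1991].

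There are good reasons to expect cycles. Past investment booms return as replacement booms, and such echoes can last forever, see [Benhabib and Rustichini, 1991, Mitra et al., 1991, Boucekkine et al., 1997]. With several state variables even concave problems can have periodic or chaotic solutions [Benhabib and Nishimura, 1979, Boldrin and Montrucchio, 1986], so general turnpike theorems restrict the discount rate [Carlson et al., 1991, Grüne and Krügel, 2021]. Without concavity the Maximum Principle is no longer sufficient, and optimal paths and steady states need not be unique. The classical theory of increasing returns [Skiba, 1978, Davidson and Harris, 1981, Dechert and Nishimura, 1983] obtains convergence from the monotonicity of a scalar state [Hartl, 1987]. This argument is not available for a distribution.

The nonlinear theory of the Barucci–Gozzi model has been developed for concave revenue. [Feichtinger et al., 2006] study the anticipation of technological progress. [Faggian and Gozzi, 2010] develop dynamic programming, and [Faggian, 2007] computes equilibria. The closest work, [Faggian et al., 2021], proves existence and uniqueness of the equilibrium distribution and gives two abstract sufficient conditions for its stability. We know of no convergence theorem for this model with nonconcave revenue.

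We consider finitely many kinds of capital with finite lives and separable, strongly convex adjustment costs. Revenue is an arbitrary function of their aggregate services, subject only to having a bounded Lipschitz gradient. In this class, convergence for all technologies and discount rates is decided by the age profile of productivity net of decay.

- If net productivity is nonincreasing in age, then for every discount rate every optimal path approaches the set of optimal stationary distributions (Theorem 6.1). It converges to a single one whenever there is one kind of capital, and generically when there are several. The time spent away from the equilibria is bounded uniformly in the horizon (Theorem 5.1).
- If a $C^1$ net productivity profile increases anywhere, however little, then for every large discount rate some smooth two-good technology has a periodic optimal path (Theorem 9.1).

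In the first case every limit is a constant returns profile of [Barucci and Gozzi, 1996], evaluated at an endogenous marginal revenue. The result cannot be read off the optimality conditions, which admit periodic solutions under the same assumptions (Proposition 8.1).

The proof rests on an accounting argument. We spread each investment outlay over the life of the good, in proportion to its productivity and preserving present value. The firm can sustain the resulting accounting profit forever by replacing what wears out. Hence the present value of accounting profit increases along optimal paths.

The allocation rule is taken from managerial accounting [Rogerson, 1997, Rogerson, 2008]. The description of replacement by a renewal equation is in [Jorgenson, 1974], and convexity inequalities for renewal equations are in [Michel et al., 2005]. In finite dimension, separability and symmetry are known sources of stability for concave problems [Scheinkman, 1978, Magill and Scheinkman, 1979], and the value function has served as a Lyapunov function for nonconvex separable ones [Huang et al., 2025]. To pass from a limit set to a limit point we use the method of [Łojasiewicz, 1963].

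Section 2 sets out the model. Section 3 treats the state equation and replacement, and Section 4 constructs the Lyapunov function. Sections 5 and 6 prove the turnpike and convergence theorems. Section 7 applies them to diffusion. Sections 8 and 9 show how external spillovers and learning by doing produce cycles.

## 2 The Model

There are $n$ kinds of capital. The stock $k_i(t,s)$ of kind $i$ and vintage $s\in[0,\bar s_i)$ evolves according to

$$
\begin{cases}
\dfrac{\partial k_i}{\partial t}+\lambda_i\dfrac{\partial k_i}{\partial s}+\mu_i k_i=u_i(t,s),\\[2mm]
k_i(t,0)=u_i(t,0),\qquad k_i(0,\cdot)=k_{0,i}\in L^2(0,\bar s_i),
\end{cases}\tag{1}
$$

with $\lambda_i>0$, $\mu_i\ge0$ and $0<\bar s_i<+\infty$. It yields the services

$$Q_i(t)=\int_0^{\bar s_i}\alpha_i(s)k_i(t,s)\,ds,\qquad Q=(Q_1,\dots,Q_n).$$

A *market* is a pair $\theta=(i,s)$ with $0\le s<\bar s_i$, and we write $u_\theta(t)=u_i(t,s)$. The set $\Theta$ of markets carries the finite measure $\nu$ which, for each $i$, is Lebesgue measure plus a unit mass at $s=0$. Thus investment in new goods is a separate control. Given $\rho>0$, the firm maximizes

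$$
J(k_0;u)=\int_0^{+\infty}e^{-\rho t}\Big[R(Q(t))-\int_\Theta c_\theta(u_\theta(t))\,d\nu\Big]dt\tag{2}
$$

over $u\in\mathcal U=L^2(e^{-\rho t}dt\otimes\nu)$. We also consider the problem with finite horizon $T_0$, in which the integral stops at $T_0$.

The following assumption holds throughout.

**Assumption 2.1**

(i) *Each $\alpha_i$ is bounded, right continuous and positive on $[0,\bar s_i)$. We set $\alpha_i(s)=0$ for $s\ge\bar s_i$.*

(ii) *$R\in C^1(\mathbb R^n)$, and $\nabla R$ is bounded and Lipschitz with constant $K$.*

(iii) *$c_\theta(v)\in(-\infty,+\infty]$ is Borel in $(\theta,v)$ and lower semicontinuous in $v$, with $c_\theta(0)=0$. There are $\sigma>0$ and $M\ge0$ such that, for every $\theta$, the function $c_\theta(v)-\frac\sigma2v^2$ is convex and at least $-M|v|$.*

With a finite maximal vintage, the autonomous model of [Barucci and Gozzi, 1996] is the case $n=1$, $R(Q)=Q$, with cost $\beta_0v^2$ for new goods and $\beta(s)v^2+q(s)v$ for used ones. Infinite values of $c_\theta$ express irreversibility, capacity limits or a closed market. As in that report, we do not impose $k\ge0$; it holds automatically when investment is irreversible and $k_0\ge0$.

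The marginal product of a good of kind $i$ and vintage $s$ is $\alpha_i(s)\partial_iR(Q)$. It may rise or fall with the stock of every other good, so complementarities, spillovers within the firm and increasing returns are all allowed. One of the goods may be a stock of knowledge built by R&D, as in [Griliches, 1979].

The next assumption holds in Sections 3–8.

**Assumption 2.2** *For each $i$, the net productivity $e^{-\mu_is/\lambda_i}\alpha_i(s)$ is nonincreasing in $s$.*

It is weaker than the condition $\alpha'\le0$ of [Barucci and Gozzi, 1996].

## 3 The state equation

Let $T=\max_i\bar s_i/\lambda_i$. We solve (1) along characteristics. For $t\ge T$ the initial stock has been retired, and

$$
k_i(t,s)=e^{-\mu_is/\lambda_i}u_i\big(t-\tfrac s{\lambda_i},0\big)+\int_0^{s/\lambda_i}e^{-\mu_ia}u_i(t-a,s-\lambda_ia)\,da.\tag{3}
$$

For $\theta=(i,s)$ let $\mathbf e_\theta$ be the $i$-th unit vector of $\mathbb R^n$, and for $a\ge0$ set

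$$
g_\theta(a)=\begin{cases}e^{-\mu_ia}\alpha_i(s+\lambda_ia)&s>0,\\ \lambda_ie^{-\mu_ia}\alpha_i(\lambda_ia)&s=0.\end{cases}
$$

This is the service delivered, $a$ units of time later, by investment in market $\theta$. By Fubini's theorem, for all $t\ge0$,

$$
Q(t)=h(t)+\int_\Theta\mathbf e_\theta\int_0^tg_\theta(a)u_\theta(t-a)\,da\,d\nu.\tag{4}
$$

Here $h$ depends only on $k_0$, linearly. It satisfies $|h(t)|\le C\|k_0\|_{L^2}$ and vanishes for $t\ge T$.

We write $(g_\theta*f)(t)=\int_0^Tg_\theta(a)f(t-a)\,da$ and

$$
\hat g_\theta(z)=\int_0^Te^{-za}g_\theta(a)\,da,\qquad G_\theta=\hat g_\theta(0),\qquad\gamma_\theta=\hat g_\theta(\rho).
$$

The $g_\theta$ are uniformly bounded, $\bar G=\sup_\theta G_\theta$ is finite, and $0<\gamma_\theta\le G_\theta\le e^{\rho T}\gamma_\theta$. In terms of the discounted return

$$\bar\alpha_i(s)=\int_0^\infty e^{-(\rho+\mu_i)a}\alpha_i(s+\lambda_ia)\,da,$$

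we have $\gamma_\theta=\bar\alpha_i(s)$ for $s>0$ and $\gamma_\theta=\lambda_i\bar\alpha_i(0)$ for $s=0$.

Assumption 2.2 says that every $g_\theta$ is nonincreasing. As a consequence, the purchases that keep the services from one market constant are averages of past purchases in that market.

**Proposition 3.1** *Fix $t_0\ge T$. Every bounded Borel function $f$ on $[0,t_0)$ has an extension $P_\theta f$ to $[0,+\infty)$ with the following properties.*

(i) *$P_\theta f(t)$ is the integral of $f$ against a probability measure that depends measurably on $(t,\theta)$ and does not depend on $f$.*

(ii) *$(g_\theta*P_\theta f)(t)=(g_\theta*f)(t_0)$ for all $t\ge t_0$.*

**Proof.** Let $m$ be the probability measure on $(0,T]$ with $m((a,+\infty))=g_\theta(a)/g_\theta(0)$. Let $X_0=0$ and let $X_j$ be a random walk with steps of law $m$. Generating the steps by quantile functions makes it measurable in $\theta$. The steps are positive, so $j(t)=\min\{j\ge0:t-X_j<t_0\}$ is almost surely finite. Put

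$$P_\theta f(t)=\mathbb E\,f(t-X_{j(t)}).$$

This extends $f$ and satisfies (i). Conditioning on the first step, we see that $w=P_\theta f$ solves $w(t)=\int w(t-b)\,m(db)$ for $t\ge t_0$. Also $(g_\theta*w)(t)=g_\theta(0)\int\int_{t-b}^tw(\tau)\,d\tau\,m(db)$. Hence

$$
(g_\theta*w)(t)-(g_\theta*w)(t_0)=g_\theta(0)\int_{t_0}^t\Big[w(\tau)-\int w(\tau-b)\,m(db)\Big]d\tau=0.\qquad∎
$$

## 4 The reward functional and a Lyapunov function

Let $H_\theta(\xi)=\max_v[\xi v-c_\theta(v)]$ and let $\varphi_\theta(\xi)$ be the maximizer. By strong convexity, $H_\theta$ is convex and $C^1$, and $H_\theta'=\varphi_\theta$ is Lipschitz with constant $1/\sigma$. Both functions are bounded on bounded sets, uniformly in $\theta$. After changing $c$ on a null set of markets, we may take them to be Borel in $\theta$.

The following standard facts are proved in Appendix A.

**Proposition 4.1** *For every $k_0$ an optimal control exists. Every optimal control satisfies, almost everywhere,*

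$$
u_\theta(t)=\varphi_\theta(\xi_\theta(t)),\qquad\xi_\theta(t)=\int_0^Te^{-\rho a}g_\theta(a)\,\mathbf e_\theta\cdot\nabla R(Q(t+a))\,da.\tag{5}
$$

*The same holds with finite horizon $T_0$, the integral being restricted to $t+a\le T_0$.*

We always use the version of $u$ for which (5) holds everywhere, and we extend finite horizon controls by zero. Then $|u_\theta(t)|$ and $|c_\theta(u_\theta(t))|$ are bounded independently of $k_0$ and $T_0$. So are $Q(t)$ and $k(t,s)$ for $t\ge T$.

If marginal revenue were a constant $p\in\mathbb R^n$, the optimal investment would be

$$v_\theta(p)=\varphi_\theta(\gamma_\theta\,\mathbf e_\theta\cdot p).$$

Let $k^p$ be the distribution obtained by inserting this constant control in (3). It is the long run equilibrium under constant returns. Its services are $S(p)$, where

$$
S(p)=\int_\Theta\mathbf e_\theta G_\theta v_\theta(p)\,d\nu=\nabla\Pi(p),\qquad\Pi(p)=\int_\Theta\frac{G_\theta}{\gamma_\theta}H_\theta(\gamma_\theta\,\mathbf e_\theta\cdot p)\,d\nu.
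$$

The function $\Pi$ is convex. The maps $S$ and $p\mapsto k^p$ are Lipschitz, the latter in the supremum norm. The loss from investing $v$ instead of $v_\theta(p)$ is

$$
\Gamma_\theta(v;p)=c_\theta(v)-\gamma_\theta(\mathbf e_\theta\cdot p)v+H_\theta(\gamma_\theta\,\mathbf e_\theta\cdot p)\ \ge\ \frac\sigma2|v-v_\theta(p)|^2.\tag{6}
$$

It is convex in $v$ and vanishes at $v_\theta(p)$.

Now take any control for which $u$ and $c(u)$ are bounded. For $t\ge T$ define the *accounting profit* and its present value:

$$
E(t)=R(Q(t))-\int_\Theta\frac{(g_\theta*c_\theta(u_\theta))(t)}{\gamma_\theta}\,d\nu,\qquad W(t)=\int_0^{+\infty}e^{-\rho\tau}E(t+\tau)\,d\tau.
$$

The function $E$ is bounded and continuous, and $W'=\rho W-E$. In $E$, a unit outlay is charged at the rate $g_\theta(a)/\gamma_\theta$ after $a$ units of time, and these charges have present value one. Therefore, by Fubini's theorem, two such controls $u$ and $\tilde u$ that agree before $t_0\ge T$ satisfy

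$$
\tilde W(t_0)-W(t_0)=e^{\rho t_0}\big[J(k_0;\tilde u)-J(k_0;u)\big].\tag{7}
$$

By (4) and the definition of $\Gamma$, for every $p\in\mathbb R^n$,

$$
E(t)=R(Q(t))-p\cdot Q(t)+\Pi(p)-\int_\Theta\frac{(g_\theta*\Gamma_\theta(u_\theta;p))(t)}{\gamma_\theta}\,d\nu.\tag{8}
$$

We use this with the current marginal revenue $p(t)=\nabla R(Q(t))$. Set

$$
\Psi(Q)=R(Q)-\nabla R(Q)\cdot Q+\Pi(\nabla R(Q)),
$$

$$
D(t)=\int_\Theta\int_0^T\frac{g_\theta(a)}{\gamma_\theta}\,\Gamma_\theta\big(u_\theta(t-a);p(t)\big)\,da\,d\nu.
$$

Then $D$ is bounded, and (8) and (6) give

$$
E(t)=\Psi(Q(t))-D(t),\tag{9}
$$

$$
\int_\Theta\int_0^T\frac{g_\theta(a)}{G_\theta}\,\big|u_\theta(t-a)-v_\theta(p(t))\big|^2\,da\,d\nu\le\frac2\sigma D(t).\tag{10}
$$

The next proposition is the main step. Accounting profit can always be sustained, and it can eventually be raised by a fixed fraction of $D$.

**Proposition 4.2** *Let $\varepsilon=\sigma/(\sigma+2K\bar G^2\nu(\Theta))$. Suppose that $|u|,|c(u)|\le B$, and let $t_0\ge T$. There is a control $\tilde u$, equal to $u$ before $t_0$, such that*

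$$
\tilde E(t)\ge E(t_0)\quad\text{for }t\ge t_0,\qquad\tilde E(t)\ge E(t_0)+\frac\varepsilon2D(t_0)\quad\text{for }t\ge t_0+T.
$$

*Moreover $\tilde u$ and $c(\tilde u)$ are bounded in terms of $B$ and the data.*

**Proof.** Write $p=p(t_0)$ and $v_\theta=v_\theta(p)$. For $t\ge t_0$ let

$$\tilde u_\theta(t)=(1-\varepsilon)P_\theta u_\theta(t)+\varepsilon v_\theta .$$

Put $f_\theta=P_\theta[\Gamma_\theta(u_\theta;p)]\ge0$. By Proposition 3.1(i), Jensen's inequality and (6), on $[t_0,+\infty)$ we have

$$
\Gamma_\theta(\tilde u_\theta;p)\le(1-\varepsilon)f_\theta,\qquad\frac\sigma2|P_\theta u_\theta-v_\theta|^2\le f_\theta.\tag{11}
$$

In particular $\tilde u$ and $c(\tilde u)$ are bounded as claimed. For $\tau\ge0$ let

$$F_\theta(\tau)=\int_0^\tau g_\theta(a)f_\theta(t_0+\tau-a)\,da\ge0.$$

Before $t_0$ we have $\Gamma_\theta(\tilde u_\theta;p)=f_\theta$. So the first inequality in (11) and Proposition 3.1(ii) give

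$$
(g_\theta*\Gamma_\theta(\tilde u_\theta;p))(t_0+\tau)\le(g_\theta*f_\theta)(t_0)-\varepsilon F_\theta(\tau).\tag{12}
$$

Proposition 3.1(ii) also gives

$$
\tilde Q(t_0+\tau)-Q(t_0)=\varepsilon\int_\Theta\mathbf e_\theta\int_0^\tau g_\theta(a)\big[v_\theta-P_\theta u_\theta(t_0+\tau-a)\big]da\,d\nu.
$$

By the Cauchy–Schwarz inequality and the second inequality in (11),

$$
|\tilde Q(t_0+\tau)-Q(t_0)|^2\le\frac{2\varepsilon^2\bar G\nu(\Theta)}\sigma\int_\Theta F_\theta(\tau)\,d\nu.\tag{13}
$$

Since $p=\nabla R(Q(t_0))$, for every $Q$ we have

$$R(Q)-p\cdot Q\ge R(Q(t_0))-p\cdot Q(t_0)-\frac K2|Q-Q(t_0)|^2.$$

Insert this inequality, (12) and (13) in (8), written for $\tilde u$. We obtain

$$
\tilde E(t_0+\tau)-E(t_0)\ge\int_\Theta\Big[\frac\varepsilon{\gamma_\theta}-\frac{\varepsilon^2K\bar G\nu(\Theta)}\sigma\Big]F_\theta(\tau)\,d\nu\ge\frac\varepsilon2\int_\Theta\frac{F_\theta(\tau)}{\gamma_\theta}\,d\nu,
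$$

where the last step uses $\gamma_\theta\le\bar G$ and the choice of $\varepsilon$. The last integral is nonnegative. For $\tau\ge T$ we have $F_\theta(\tau)=(g_\theta*f_\theta)(t_0+\tau)=(g_\theta*f_\theta)(t_0)$, so it equals $D(t_0)$. ∎

**Proposition 4.3** *Let $\eta=\frac\varepsilon2e^{-\rho T}$. Along every infinite horizon optimal path,*

$$W'(t)=\rho W(t)-E(t)\ge\eta D(t),\qquad t\ge T.\tag{14}$$

*With finite horizon, $W'(t)\ge\eta D(t)-Ce^{-\rho(T_0-t)}$ for $T\le t\le T_0$, where $C$ is independent of $k_0$ and $T_0$.*

**Proof.** The control of Proposition 4.2 satisfies $\rho\tilde W(t_0)\ge E(t_0)+\eta D(t_0)$. With infinite horizon, optimality and (7) give $W(t_0)\ge\tilde W(t_0)$. With finite horizon, $\tilde u$ does no better than $u$ up to $T_0$, and both cash flows are bounded afterwards. Then (7) gives $W(t_0)\ge\tilde W(t_0)-Ce^{-\rho(T_0-t_0)}$. ∎

**Remark 4.4** Along an infinite horizon optimal path, $W(t)$ is the value of the firm minus the present value of the charges still due on past purchases. Thus (14) says that the excess of market value over book value never falls.

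## 5 Long run equilibria and the Turnpike property

The stationary solutions of (1) and (5) are the distributions $k^{\nabla R(Q)}$ with $Q$ in the compact set

$$\mathcal E=\{Q\in\mathbb R^n:\ Q=S(\nabla R(Q))\}.$$

We call them *long run equilibria*. There may be many of them.

**Theorem 5.1** *Let Assumptions 2.1 and 2.2 hold and let $\rho>0$. There is a constant $C$ such that, for every $k_0$, every horizon $T_0\in(T,+\infty]$ and every optimal path,*

$$
\int_T^{T_0}\Big[|Q(t)-S(p(t))|^2+\sum_i\int_0^{\bar s_i}\alpha_i(s)\big|k_i(t,s)-k_i^{p(t)}(s)\big|^2ds\Big]dt\le C.\tag{15}
$$

*For each $\delta>0$, the total time that $k(t)$ spends at $L^2$ distance greater than $\delta$ from the set of long run equilibria is bounded independently of $k_0$ and $T_0$.*

**Proof.** The function $W$ is uniformly bounded, so Proposition 4.3 gives $\int_T^{T_0}D\,dt\le C$. It suffices for (15) to bound the integrand by $CD(t)$. Fix $t$ and set $d_\theta(a)=u_\theta(t-a)-v_\theta(p(t))$. Since $Q(t)-S(p(t))=\int_\Theta\mathbf e_\theta\int g_\theta d_\theta\,da\,d\nu$, inequality (10) yields

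$$|Q(t)-S(p(t))|^2\le CD(t).\tag{16}$$

By (3) and $\mu_i\ge0$,

$$
\big|k_i(t,s)-k_i^{p(t)}(s)\big|^2\le2e^{-\mu_is/\lambda_i}\big|d_{(i,0)}(s/\lambda_i)\big|^2+2T\int_0^{s/\lambda_i}e^{-\mu_ia}\big|d_{(i,s-\lambda_ia)}(a)\big|^2da.
$$

Multiply by $\alpha_i(s)$, integrate and sum over $i$. After a change of variables, the result is at most $2\max\{1,T\}\int_\Theta\int g_\theta|d_\theta|^2\,da\,d\nu$. By (10) this is at most $CD(t)$, which proves (15).

For $t\ge T$ the distributions are uniformly bounded and $\alpha_i>0$, so a small weighted distance implies a small $L^2$ distance. Also $Q(t)$ lies in a fixed compact set, so it is close to $\mathcal E$ when $|Q(t)-S(p(t))|$ is small. Hence, whenever $k(t)$ is farther than $\delta$ from the equilibria, the integrand of (15) exceeds a positive constant depending only on $\delta$ and the data. Chebyshev's inequality gives the last claim. ∎

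## 6 Convergence to a long run equilibrium

From now on the horizon is infinite.

**Theorem 6.1** *Let Assumptions 2.1 and 2.2 hold and let $\rho>0$. Consider any optimal path from any $k_0$, and let $\Omega$ be the set of limit points of $Q(t)$ as $t\to+\infty$.*

(i) *$\Omega$ is a nonempty, compact, connected subset of $\mathcal E$, and*

$$\sup_\theta|u_\theta(t)-v_\theta(p(t))|\to0,\qquad\sup_{i,s}|k_i(t,s)-k_i^{p(t)}(s)|\to0.$$

*If $Q^*\in\Omega$ and $p^*=\nabla R(Q^*)$, the constant control $v(p^*)$ is optimal from $k^{p^*}$.*

(ii) *$\Omega$ is a single point, so that $u(t)$ and $k(t)$ converge uniformly, in each of these cases:*

- (a) *$n=1$;*
- (b) *$\mathcal E$ is totally disconnected;*
- (c) *$R$ is real analytic and every $c_\theta$ is a quadratic polynomial on $\mathbb R$.*

(iii) *For Lebesgue almost every $\ell\in\mathbb R^n$, the problem with revenue $R(Q)+\ell\cdot Q$ has finitely many long run equilibria, and each optimal path converges exponentially to one of them. If $R$ is concave, the original problem has exactly one equilibrium and convergence is exponential.*

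We need two lemmas. The first replaces $Q$ by a smoothed version whose speed is controlled by $D$.

**Lemma 6.2** *There is a Lipschitz function $Y:[T,+\infty)\to\mathbb R^n$ with $|Y'|+|Y-Q|\le C\sqrt D$ almost everywhere.*

**Proof.** Let $z_\theta(a)=G_\theta^{-1}\int_a^Tg_\theta$, which decreases from $1$ to $0$ on $[0,T]$. Let $b_\theta=\kappa_\theta z_\theta(1-z_\theta)$, with $\kappa_\theta$ chosen so that $\int_0^Tb_\theta=G_\theta$. Since $|z_\theta'|\le g_\theta(0)/G_\theta$, we have

$$\int_0^Tz_\theta(1-z_\theta)\,da\ge\frac{G_\theta}{g_\theta(0)}\int_0^1z(1-z)\,dz,$$

and so $\kappa_\theta\le6g_\theta(0)$. Monotonicity of $g_\theta$ gives $z_\theta\le Tg_\theta/G_\theta$. Therefore

$$b_\theta+|b_\theta'|+g_\theta\le Cg_\theta/G_\theta$$

uniformly in $\theta$. Put $Y=\int_\Theta\mathbf e_\theta\,(b_\theta*u_\theta)\,d\nu$. As $b_\theta(0)=b_\theta(T)=0$,

$$Y'=\int_\Theta\mathbf e_\theta\,(b_\theta'*u_\theta)\,d\nu,\qquad Y-Q=\int_\Theta\mathbf e_\theta\,((b_\theta-g_\theta)*u_\theta)\,d\nu.$$

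The kernels $b'_\theta$ and $b_\theta-g_\theta$ have integral zero. At time $t$ we may therefore subtract $v_\theta(p(t))$ from $u_\theta$ in both formulas. The estimate follows from (10) and the Cauchy–Schwarz inequality. Since $D$ is bounded, $Y$ is Lipschitz. ∎

**Proof of Theorem 6.1(i).** The function $Q$ is bounded and Lipschitz on $[T,+\infty)$, because $u$ is bounded and the $g_\theta$ have uniformly bounded variation. Hence $\Omega$ is nonempty, compact and connected.

By (14), $D$ is integrable. By (16) and Lemma 6.2, the Lipschitz functions $Q-S(p)$ and $Y-Q$ are square integrable, so they tend to zero. In particular $\Omega\subset\mathcal E$. Since $Y'$ is square integrable too,

$$Q(t+\tau)-Q(t)\to0\quad\text{uniformly for bounded }\tau.\tag{17}$$

It follows that

$$\xi_\theta(t-a)-\gamma_\theta\,\mathbf e_\theta\cdot p(t)\to0\quad\text{uniformly in }\theta\text{ and }a\in[0,T].\tag{18}$$

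The two uniform limits now follow from (5) and (3).

Let $Q(t_j)\to Q^*$, so that $k(t_j)\to k^{p^*}$. The value function $V$ is Lipschitz on $L^2$, because $k_0$ enters (2) only through $h$. Tails of optimal controls are optimal, so $V(k(t_j))$ is the present value of the cash flow after $t_j$. Recall that $c_\theta(\varphi_\theta(\xi))=\xi\varphi_\theta(\xi)-H_\theta(\xi)$. By (17), (18) and dominated convergence,

$$V(k^{p^*})=\lim_jV(k(t_j))=\frac1\rho\Big[R(Q^*)-\int_\Theta c_\theta(v_\theta(p^*))\,d\nu\Big].$$

This is the payoff of the constant control. ∎

We record one more consequence. With $\bar\xi=\gamma_\theta\,\mathbf e_\theta\cdot p$,

$$\Gamma_\theta(\varphi_\theta(\xi);p)=H_\theta(\bar\xi)-H_\theta(\xi)-H_\theta'(\xi)(\bar\xi-\xi)\le\frac{|\bar\xi-\xi|^2}{2\sigma}.$$

So (18) gives $D(t)\to0$. By (9) and (17), $E(t+\tau)-E(t)\to0$ for each $\tau$, and hence $\rho W-E\to0$. The function $W$ increases to a finite limit $W_\infty$. Therefore

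$$\Psi=\rho W_\infty\quad\text{on }\Omega.\tag{19}$$

**Lemma 6.3** *Let $Q^*\in\Omega$ and $\chi\in[\frac12,1)$. Suppose that for all $Q$ near $Q^*$*

$$\Psi(Q^*)-\Psi(Q)\le C\,|Q-S(\nabla R(Q))|^{1/\chi}.\tag{20}$$

*Then $Q(t)\to Q^*$. If $\chi=\frac12$, then $Q$, $u$ and $k$ converge exponentially.*

**Proof.** Let (20) hold for $|Q-Q^*|<2r$, and put $w=W_\infty-W\ge0$. By (19), (14) and (9),

$$\rho w\le\Psi(Q^*)-E=\Psi(Q^*)-\Psi(Q)+D.$$

Suppose that $|Q(t)-Q^*|<2r$. Then (20), (16) and the boundedness of $D$ give $w^\chi\le C\sqrt D$. Since $-w'\ge\eta D$, it follows that

$$|Y'|\le C\sqrt D\le-C'\,\frac d{dt}\,w^{1-\chi}.\tag{21}$$

If $w$ reaches zero, then $w$, $D$ and $Y'$ vanish from that time on, and (21) still holds.

Choose $t_1$ such that $|Y(t_1)-Q^*|<r/2$, $C'w(t_1)^{1-\chi}<r/2$, and $|Y-Q|<r$ on $[t_1,+\infty)$. While $|Y-Q^*|<r$, inequality (21) applies and bounds the length of the path of $Y$ by less than $r/2$. So $Y$ never leaves this ball, has finite length and converges. Its limit is $Q^*$, since $Y-Q\to0$.

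If $\chi=\frac12$, then $-w'\ge w/C$ after $t_1$, so $w$ decays exponentially. By (21), $|Y-Q^*|\le C\sqrt w$. Moreover $\int_t^\infty|Y-Q|^2\le Cw(t)$ and $Y-Q$ is Lipschitz, so $|Y-Q|\le Cw^{1/3}$. Thus $Q$ converges exponentially, and so do $u$ and $k$ by (5) and (3). ∎

**Proof of Theorem 6.1(ii).** (a) If $\Omega$ is not a point, it is an interval. At an interior point $Q^*$, (20) holds trivially by (19). Lemma 6.3 then gives $\Omega=\{Q^*\}$, a contradiction.

(b) This follows from the connectedness of $\Omega$.

(c) Here $\Pi$ is quadratic with positive definite Hessian $\Pi''$. Let $\Pi^*$ be its convex conjugate and let $\Phi=R-\Pi^*$. This function is analytic, and $\Pi''\nabla\Phi(Q)=S(\nabla R(Q))-Q$. By Fenchel's inequality $\Psi\ge\Phi$, with equality on $\mathcal E$.

The gradient inequality of [Łojasiewicz, 1963] states that an analytic function satisfies $|\Phi(Q)-\Phi(Q^*)|^\chi\le C|\nabla\Phi(Q)|$ near a critical point $Q^*$, for some $\chi\in[\frac12,1)$. This gives (20). ∎

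**Proof of Theorem 6.1(iii).** Let $Q^*\in\mathcal E$, $p^*=\nabla R(Q^*)$ and $p=\nabla R(Q)$. Then

$$
\Psi(Q)-\Psi(Q^*)=\big[R(Q)-R(Q^*)-p\cdot(Q-Q^*)\big]+\big[\Pi(p)-\Pi(p^*)-(p-p^*)\cdot Q^*\big].
$$

The second bracket is nonnegative because $Q^*=\nabla\Pi(p^*)$. Hence

$$\Psi(Q^*)-\Psi(Q)\le\frac K2|Q-Q^*|^2.\tag{22}$$

Suppose that $R$ is concave. Then the first bracket is nonnegative too, so (20) holds with $\chi=\frac12$. If also $Q\in\mathcal E$, concavity gives $\sum_i(p_i-p_i^*)(S_i(p)-S_i(p^*))\le0$. Each $S_i$ is a nondecreasing function of $p_i$ alone, so $S(p)=S(p^*)$, that is, $Q=Q^*$.

For general $R$, consider the Lipschitz map $\Lambda(p)=p-\nabla R(S(p))$. The equilibria for the revenue $R(Q)+\ell\cdot Q$ are the points $S(p^*)$ with $\Lambda(p^*)=\ell$. By Rademacher's theorem and the area formula [Evans and Gariepy, 1992, Ch. 3], the set where $\Lambda$ fails to have an invertible derivative has a null image. Take $\ell$ outside this image. The solutions of $\Lambda(p^*)=\ell$ are then isolated and form a compact set, so they are finite in number.

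Fix such a solution. For $Q$ near $Q^*=S(p^*)$, the point $p=\nabla R(Q)+\ell$ is near $p^*$, and

$$|p-p^*|\le C|\Lambda(p)-\ell|=C|\nabla R(Q)-\nabla R(S(p))|\le CK|Q-S(p)|.$$

As $S$ is Lipschitz, $|Q-Q^*|\le C|Q-S(p)|$. Now (22), applied to the perturbed revenue, gives (20) with $\chi=\frac12$. ∎

## 7 Diffusion and history dependence

By Theorem 6.1, the nonlinearity affects the long run age structure of good $i$ only through the number $p_i^*$. The argument of [Barucci and Gozzi, 1996, Proposition 6.3] therefore describes the long run under every revenue in our class. We give it in a case with an explicit threshold, omitting the index $i$.

**Proposition 7.1** *Consider a good with $\mu>0$ and $\alpha$ nonincreasing. Let its costs be $\beta_0v^2$ when new and $\beta v^2+qv$ when used, with constants $\beta_0,\beta>0$ and $q\ge0$, with or without the constraint $v\ge0$. Let its marginal revenue be $p>0$. If*

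$$p\,\bar\alpha(0)\,(\beta_0-\lambda\mu\beta)>q\beta_0,\tag{23}$$

*then $k^p$ is single-peaked with an interior maximum. Otherwise it is nonincreasing.*

**Proof.** The profile $k=k^p$ solves $\lambda k'+\mu k=v(s)$ with $k(0)=p\lambda\bar\alpha(0)/(2\beta_0)>0$. Here $v(s)$ is $(p\bar\alpha(s)-q)/(2\beta)$ or its positive part. Since $v$ is nonincreasing, so is $e^{\mu s/\lambda}k'(s)$. Condition (23) says exactly that $k'(0^+)>0$. In that case $k'$ must change sign, for otherwise $k(\bar s^-)>0$ and $\lambda k'(\bar s^-)=v(\bar s^-)-\mu k(\bar s^-)<0$. ∎

Several optimal equilibria can coexist, as the next result shows.

**Proposition 7.2** *Let $Q^*$ maximize $\Phi=R-\Pi^*$, and let $p^*=\nabla R(Q^*)$. Then $Q^*\in\mathcal E$, and the constant control $v(p^*)$ is optimal from $k^{p^*}$.*

**Proof.** At a maximizer $p^*\in\partial\Pi^*(Q^*)$, so $Q^*=S(p^*)$. Extend controls to negative times by $v(p^*)$. Then (7) holds with $t_0=0$, and (8) holds for all $t\ge0$. Since $\Gamma\ge0$ and $p$ in (8) is arbitrary, an optimal path satisfies $E(t)\le\Phi(Q(t))\le\Phi(Q^*)$. The constant control has $E\equiv\Phi(Q^*)$, so it is optimal by (7). ∎

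For example, take $n=1$ and the unconstrained costs of Proposition 7.1, with $q>0$ and $\beta_0>\lambda\mu\beta$. Choose $0<p'<p''$ such that only $p''$ satisfies (23). Choose $R\le\Pi^*$ with equality at $S(p')$ and $S(p'')$. Both equilibria are then optimal, and only the larger one shows diffusion. Under increasing returns, the presence of diffusion in the long run can depend on the initial stock.

## 8 External spillovers

Theorem 6.1 uses optimality beyond the necessary condition (5). This cannot be avoided.

**Proposition 8.1** *Let $n=1$, $\lambda=\bar s=1$, $\mu=0$ and $\alpha=1$ on $[0,1)$. Let only new goods be traded, at cost $v^2/2$. For every $\rho>0$ there is a revenue satisfying Assumption 2.1 for which (1) and (5) have a positive, nonconstant, periodic solution.*

**Proof.** Here $\hat g(z)=(1-e^{-z})/z$. With $r=e^{-\rho}$,

$$
\hat g(i\omega)\,\hat g(\rho-i\omega)=\frac{(1+r)(1-\cos\omega)+i(1-r)\sin\omega}{\omega^2+i\rho\omega}.
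$$

For $\omega\in(2\pi,3\pi)$ this is a positive number $1/\kappa$ when $\omega\cot(\omega/2)=\rho(1+r)/(1-r)$. Such an $\omega$ exists, because the left side runs from $+\infty$ to $0$ on that interval.

Choose $R$ with $R'(Q)=1/\hat g(\rho)+\kappa(Q-1)$ near $Q=1$. Let $u(t)=1+\delta\cos\omega t$ with $\delta>0$ small, and let $k(t,s)=u(t-s)$. Then $Q(t)=1+\delta\,\mathrm{Re}(\hat g(i\omega)e^{i\omega t})$ and

$$\xi(t)=1+\kappa\delta\,\mathrm{Re}\big(\hat g(i\omega)\hat g(\rho-i\omega)e^{i\omega t}\big)=u(t).\qquad∎$$

By Theorem 6.1 this solution is not optimal. It is, however, an equilibrium of an industry of small identical firms, each earning $R'(Q)$ per unit of its own services and taking the industry average $Q$ as given. For such a firm revenue is linear, so (5) is sufficient. Thus a spillover can sustain cycles when it is external, although it cannot once it is internalized.

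## 9 Learning by doing: optimal cycles

[Barucci and Gozzi, 1996] observe that experience may make productivity rise over part of the life of a good. We show that any rise in net productivity is enough to destroy the conclusion of Theorem 6.1 for some technology.

**Theorem 9.1** *Let $\alpha_1$ be positive on $[0,\bar s_1)$ and extend to a $C^1$ function on $[0,\bar s_1]$. Suppose that $e^{-\mu_1s/\lambda_1}\alpha_1(s)$ is not nonincreasing. Add a second good with $\lambda_2=\bar s_2=1$, $\mu_2=0$ and $\alpha_2(s)=1-s$, and let only new goods be traded. For every sufficiently large $\rho$ there are a smooth increasing revenue and smooth costs for new goods, satisfying Assumption 2.1, and a positive initial stock, such that the optimal control is unique, positive and periodic, with $Q$ nonconstant.*

**Proof.** Write $g_1,g_2$ for the kernels of the two new goods and $u_1,u_2$ for the controls. Let $T_1=\bar s_1/\lambda_1$. Fix a period $T_*>T_1$ so large that $\hat g_1(i\omega)\ne0$, where $\omega=2\pi/T_*$. The symbol $\oint$ denotes integration over one period. We construct the path first and the technology afterwards.

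*Step 1: the first good.* The idea is related to the rearrangement inequalities of [Willems and Brockett, 1968]. For smooth periodic $u_1$ and $Q_1=g_1*u_1$,

$$
Q_1'(0)=g_1(T_1^-)\big[u_1(0)-u_1(-T_1)\big]-\int_0^{T_1}g_1'(a)\big[u_1(0)-u_1(-a)\big]da.
$$

By hypothesis $g_1'>0$ on some interval $I\subset(0,T_1)$. Let $f\ge0$ be a nonzero smooth function supported in $I$, extended with period $T_*$. Take

$$u_1(t)=\delta\cos\omega t-f(-t).$$

For small $\delta>0$ we have $Q_1'(0)<0$, and $0$ is the only maximum point of $u_1$ modulo $T_*$. The weight $e^{Nu_1}$ concentrates there as $N\to+\infty$. So we can fix $N>0$ such that

$$\oint e^{Nu_1}Q_1'\,dt<0.\tag{24}$$

Let $t_1$ be a minimum point of $Q_1$. As $\hat g_1(i\omega)\neq0$, we can subtract $\delta'\cos\omega(t-t_1)$ from $Q_1$ by adding a sinusoid to $u_1$. For small $\delta'>0$ this preserves (24). It makes $t_1$ the only minimum point modulo $T_*$, with $Q_1''(t_1)>0$. Finally, add a constant so that $u_1>0$; this also preserves (24).

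*Step 2: the second good.* Fix a level slightly above $\min Q_1$. There are $t_-<t_+$ such that $Q_1$ is below this level on $(t_-,t_+)$ and above it on $(t_+,t_-+T_*)$, with $Q_1'(t_\pm)\ne0$. Choose a smooth periodic $Q_2$ with $Q_2'<0$ on the first interval and $Q_2'>0$ on the second.

Two distinct phases with the same value of $Q_2$ lie one in each interval, so they have different values of $Q_1$. Also $Q'=(Q_1',Q_2')$ never vanishes. Hence $Q$ parametrizes a smooth embedded closed curve in $\mathbb R^2$.

For integers $j\ne0$ we have $ij\omega\,\hat g_2(ij\omega)=1-m_j$, where $m_j=\int_0^1e^{-ij\omega a}da$ and $\sup_{j\neq0}|m_j|<1$. So $g_2*u_2=Q_2$ has a smooth periodic solution $u_2$. We make it positive by adding a constant to $Q_2$. If $a_j$ are its Fourier coefficients, then

$$\oint u_2Q_2'\,dt=T_*\sum_{j\ne0}|a_j|^2\,\mathrm{Re}(1-m_j)>0.\tag{25}$$

Nothing constructed so far depends on $\rho$.

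*Step 3: prices.* Let $y_1=e^{Nu_1}$ and $y_2=u_2$. For $l=1,2$ we seek a periodic $r_l$ with

$$\int_0^\infty e^{-\rho a}g_l(a)r_l(t+a)\,da=y_l(t).$$

Integration by parts shows that $z\hat g_l(z)\to g_l(0)>0$ as $\mathrm{Re}\,z\to+\infty$, uniformly in $\mathrm{Im}\,z$. For large $\rho$ we therefore obtain $r_l$ by dividing the $j$-th Fourier coefficient of $y_l$ by $\hat g_l(\rho-ij\omega)$. The factors $1/(\rho\,\hat g_l(\rho-ij\omega))$ are bounded by $C(1+|j|)$ and tend to $1/g_l(0)$. Hence $r_l/\rho\to y_l/g_l(0)$ with all derivatives as $\rho\to+\infty$.

By (24) and (25), the number

$$b=-\oint r_1Q_1'\,dt\Big/\oint r_2Q_2'\,dt$$

has a positive limit. Set $p=(r_1,br_2)$. Then $\oint p\cdot Q'\,dt=0$, and $p$ and each of its derivatives are $O(\rho)$.

*Step 4: the technology.* Let $\mathbf n(t)$ be the unit normal to the curve. In a fixed tubular neighborhood define

$$
R\big(Q(t)+x\,\mathbf n(t)\big)=\zeta(x)\Big[\int_0^tp\cdot Q'\,d\tau+x\,p(t)\cdot\mathbf n(t)\Big],
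$$

where $\zeta$ is a fixed smooth cutoff equal to one near zero. Put $R=0$ elsewhere. The bracket is periodic in $t$, so $R$ is well defined and smooth. It satisfies $\nabla R(Q(t))=p(t)$, and its second derivatives are bounded by $C\rho$.

Let $c_2(v)=bv^2/2$. Let $c_1$ be a fixed smooth strongly convex function with $c_1(0)=0$ and $c_1'(v)=e^{Nv}$ on the range of $u_1$. For large $\rho$ the convexity constant $\sigma$ can be taken independent of $\rho$. By construction,

$$c_l'(u_l(t))=\int_0^\infty e^{-\rho a}g_l(a)p_l(t+a)\,da.\tag{26}$$

*Step 5: optimality.* Take $k_{0,l}(s)=e^{-\mu_ls/\lambda_l}u_l(-s/\lambda_l)$, so that the control $u$ generates $Q$. Let $u+\Delta u$ be another control, with services $Q+\Delta Q$. Let $\|\cdot\|$ be the norm of $L^2(e^{-\rho t}dt)$. Young's inequality gives

$$\|\Delta Q_l\|\le\hat g_l(\rho/2)\|\Delta u_l\|\le\frac C\rho\|\Delta u_l\|.$$

In the expansion of $J$, the first order terms cancel by (26) and Fubini's theorem. Hence

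$$
J(k_0;u+\Delta u)-J(k_0;u)\le C\rho\|\Delta Q\|^2-\frac\sigma2\|\Delta u\|^2\le\Big(\frac{C'}\rho-\frac\sigma2\Big)\|\Delta u\|^2.
$$

For large $\rho$ this is negative unless $\Delta u=0$.

Finally, add $A(Q_1+Q_2)$ to $R$ and $A\hat g_l(\rho)v$ to $c_l$. This changes $J$ only by a constant, and for large $A$ it makes $R$ increasing. ∎

Theorems 6.1 and 9.1 together give a characterization. A good with a $C^1$ profile has nonincreasing net productivity if and only if all optimal paths approach the long run equilibria, for every discount rate, every revenue and cost in Assumption 2.1, and every choice of other goods with nonincreasing net productivity.

**Remark 9.2** Theorem 9.1 also explains why each good enters revenue through one aggregate. Any $C^1$ profile is a difference $\alpha^+-\alpha^-$ of two positive nonincreasing profiles. So the example can be read as one in which revenue depends on two aggregates of the first good, each with nonincreasing weights. Theorem 6.1 therefore does not extend to arbitrary functions of several such aggregates of the same good.

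## 10 Conclusions

We have described the long run of a vintage capital firm with nonconcave revenue, finite lives and separable, strongly convex adjustment costs. When net productivity does not increase with age, internalized complementarities, spillovers and increasing returns cannot generate persistent fluctuations, at any discount rate. They can make the limit, and the presence of diffusion in it, depend on history. Cycles become possible when spillovers are external or when net productivity rises over some range of ages.

Our results do not cover an unbounded range of vintages, adjustment costs that depend on the stocks, or perpetual growth driven by R&D. The optimal cycles of Theorem 9.1 use two goods and a large discount rate. We do not know whether every nonmonotone profile admits them at every discount rate.

## A Appendix

**Proof of Proposition 4.1.** By (4), the map $u\mapsto Q$ is affine and continuous from $\mathcal U$ to $L^2(e^{-\rho t}dt)$. For each $t$, the map $u\mapsto Q(t)$ is weakly continuous. Assumption 2.1 gives $J(k_0;0)>-\infty$ and

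$$J(k_0;u)\le C(1+\|u\|_{\mathcal U})-\frac\sigma2\|u\|_{\mathcal U}^2.$$

So a maximizing sequence has a weakly convergent subsequence. Along it $R(Q(t))$ converges pointwise and is bounded in $L^2(e^{-\rho t}dt)$, so discounted revenue converges. Discounted cost is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous, and the weak limit is optimal.

Now let $u$ be optimal, define $\xi$ as in (5), and put $w_\theta=\varphi_\theta(\xi_\theta)$. This control and its cost are bounded. In the inequality $J(k_0;u+\delta(w-u))\le J(k_0;u)$, use the convexity of costs, divide by $\delta$ and let $\delta\downarrow0$. By Fubini's theorem,

$$
\int_0^{+\infty}e^{-\rho t}\int_\Theta\big[\xi_\theta(w_\theta-u_\theta)-c_\theta(w_\theta)+c_\theta(u_\theta)\big]d\nu\,dt\le0.
$$

The bracket is at least $\frac\sigma2|w_\theta-u_\theta|^2$, so $u=w$ almost everywhere. With finite horizon the proof is the same, with the time integrals stopped at $T_0$. ∎
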